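# A Three-Sweep Minimal Residual Solver for Optically Thick Neutron Transport with Continuous Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the one-group transport equation in dimension $d\ge2$ can be solved at a rate independent of the optical thickness and of the scattering ratio, with no diffusion solve. A minimal residual algorithm is applied to the self-adjoint and m-accretive splitting (SAS) of the equation. It is preconditioned by two sweeps through an explicit artificial absorber, so that a step costs three sweeps. The result holds for rotation invariant directions, vacuum boundary conditions, self-adjoint scattering with a spectral gap, and cross sections in the Muckenhoupt class $A_2$. It also requires a volume density condition on the exterior and on the absorbing regions, which covers pure scattering in every bounded convex domain.

For cross sections of bounded contrast and a sufficiently fine quasi-uniform set of $L$ discrete ordinates, $O(1+\log\nu/\log L)$ sweeps per digit suffice, where $\nu\ge2$ measures the optical thickness. In an infinite homogeneous medium this order is optimal among translation invariant methods with prescribed shifts. The space variable is not discretized.

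## 1 Introduction

The basic operation of a transport code is the *sweep*, the solution of a problem without scattering by integration along characteristics. Iterations made of sweeps and local collision operations are simple, but the classical ones slow down in thick, weakly absorbing media.

Awono and Tagoudjeu [2] split the transport operator into a self-adjoint collision part and an m-accretive streaming part. They wrote the resulting ADI-like iteration as a 2 by 2 operator equation and solved it by a minimal residual algorithm. Their sweeps use an artificial cross section $\alpha$, a free constant. Their bound on the convergence factor tends to one with the scattering ratio. In their pure scattering tests the iteration counts grow with the thickness, and the shift used is of the order of the inverse diameter of the domain.

The standard remedy is diffusion synthetic acceleration [1], which solves an elliptic problem at each step. Schlottbom proved that for isotropic scattering its rate is at most $0.2247$ in heterogeneous slabs [15] and in convex domains with constant total cross section [16]. For a variable cross section, the bound in [16] depends on the contrast.

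There have been several attempts to replace the elliptic solve by sweeps. In one dimension, half-range acceleration [17] does so with a Fourier spectral radius of at most $1/3$. In several dimensions, transport synthetic acceleration [14] and its stretched and filtered variant [11] use an auxiliary transport problem with less scattering. To our knowledge, no multidimensional method using a bounded number of sweeps per step, and no other global operation besides inner products, has been proved to converge uniformly in the thickness.

We obtain such a method by letting the shift depend on position. For pure scattering in a bounded convex domain $D$, the shift is
$$\alpha(x)=4/\operatorname{dist}(x,\partial D),$$
whatever the physical cross section. Under assumptions (a1)–(a4) below, we prove three results.

* For rotation invariant directions, three sweeps per step give a convergence factor independent of the thickness and of the scattering ratio (Theorem 3.3). The cross section enters through its $A_2$ constant, which may stay bounded while its contrast tends to infinity.
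* For bounded contrast and an angular quadrature of small enough resolution $\delta$, the same holds with at most $3+10\log_+\nu/\log(1/\delta)$ sweeps per step (Theorem 4.3).
* In an infinite homogeneous medium with $L$ ordinates of speed at least $1/L$, translation invariant methods with prescribed shifts need a number of sweeps at least of order $\log\nu/\log L$ (Theorem 4.4).

The method rests on two facts. A sweep recovers an isotropic function $z$ exactly from the source $\alpha z+\omega\cdot\nabla z$. Also, the angular average of a sweep gains a full derivative when the source is affine in the direction $\omega$. Together these factor a preconditioner for the diffusion operator into two sweeps, and the blow-up of $\alpha$ supplies the boundary condition.

Several ingredients are classical. Recovering a function from ray integrals of its gradient underlies the Sobolev and Bogovskiĭ formulas; see [5]. We also use the fictitious space principle [12], pointwise Hardy inequalities [9], and velocity averaging [7]. A comparison of the bounded domain with the whole space appears in [16]. Geometric sequences of shifts go back to [13], and multilevel preconditioning to works such as [4, 10].

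Section 2 states the problem and identifies the norm in which the SAS system is uniformly well conditioned. Section 3 gives the algorithm and its convergence. Section 4 treats discrete ordinates, and Section 5 concludes.

## 2 The SAS Form of the Transport Equation

### 2.1 The neutron transport equation

Let $D\subset\mathbb R^d$ be open, with $d\ge2$. Let $\mu$ be a probability measure on the closed unit ball $V$, invariant under $\omega\mapsto-\omega$, and put $Pu=\int u\,d\mu(\omega)$. In the real space $L^2(D\times V)$ we consider
$$Tu:=Au+Su=q. \tag{1}$$
Here $A=\omega\cdot\nabla$ with zero inflow. More precisely, $-A$ generates the contraction semigroup
$$u\mapsto u(x-t\omega,\omega)\,1_{\{[x-t\omega,x]\subset D\}}.$$
Thus $A$ is m-accretive, and its adjoint is obtained by reversing $\omega$.

We fix $\kappa\ge1$ and assume the following.

**(a1)** The matrix $M=\int\omega\omega^t\,d\mu$ satisfies $M\ge\kappa^{-1}I$.

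**(a2)** The cross section $\sigma$ is measurable on $\mathbb R^d$, and for every ball $B$,
$$\int_B\sigma\int_B\sigma^{-1}\le\kappa|B|^2.$$
It is bounded above and below by positive constants, whose values enter no estimate.

**(a3)** The operator $S$ is bounded and self-adjoint. There is a measurable function $\sigma_a$ on $D$, with $0\le\sigma_a\le\sigma$, such that
$$\kappa^{-1}N(u)^2\le\iint u\,Su\le\kappa N(u)^2,\qquad N(u)^2=\iint\big(\sigma|u-Pu|^2+\sigma_a|Pu|^2\big).$$

**(a4)** There is a bounded 1-Lipschitz function $\rho\ge0$ on $\mathbb R^d$ with $D=\{\rho>0\}$ and $\sigma\sigma_a\rho^2\le\kappa$ on $D$. For each $x\in D$, the set
$$E(x)=\{y\in B(x,2\rho(x)):\ y\notin D\ \text{ or }\ \sigma(y)\sigma_a(y)\rho(x)^2\ge\kappa^{-1}\}$$
has measure at least $\kappa^{-1}|B(x,2\rho(x))|$.

The constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$ and $\kappa$.

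Assumption (a2) is the $A_2$ condition. It is unchanged when $\sigma$ is multiplied by a constant. It holds for all cross sections of contrast at most $\kappa$. It also holds, uniformly in $0<\epsilon<1$, for $\min\{1,\max\{\epsilon,|x|\}\}^s$ with fixed $|s|<d$.

Assumption (a3) holds for isotropic scattering, $S=\sigma(I-P)+\sigma_aP$. It also holds for symmetric scattering kernels that are bounded below by a fixed multiple of $\sigma$ and whose angular integral is at most $\sigma$.

In (a4), $\rho(x)$ is roughly the distance at which a particle leaks or is absorbed. It is explicit in the usual cases, with the convention $1/0=\infty$.

* If $D$ is bounded and convex and $\sigma\sigma_a$ is comparable to a constant $m^2\ge0$, take $\rho=\min\{\operatorname{dist}(\cdot,D^c),1/m\}$. Then $E(x)$ contains a half-ball of radius $\rho(x)$. Pure scattering is the case $m=0$.
* If a bounded Lipschitz domain is divided into finitely many Lipschitz cells $D_i$ on which $\sigma\sigma_a$ is comparable to $m_i^2$, take
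$$\rho=\min\Big\{\operatorname{dist}(\cdot,D^c),\ \min_i\big(\operatorname{dist}(\cdot,D_i)+1/m_i\big)\Big\}.$$
The volume density of $D^c$ and of the cells gives (a4), uniformly in the numbers $m_i\ge0$.

We use two standard facts.

**(F1)** The maximal operator $\mathcal M$ and the Riesz transforms are bounded on $L^2(\mathbb R^d,\sigma^{\pm1}dx)$. So is the maximal truncation of any singular integral whose kernel is smooth away from $0$, homogeneous of degree $-d$, and of mean zero on spheres. The bounds depend only on $d$, $\kappa$ and the kernel [8, Ch. 7].

**(F2)** There are points $x_k\in D$, with $\rho_k=\rho(x_k)$, such that the balls $B_k=B(x_k,\rho_k/2)$ have bounded overlap. There are also $\chi_k\in C_c^\infty(B_k)$ with $\sum\chi_k^2=1$ on $D$ and $|\nabla\chi_k|\lesssim1/\rho_k$. Indeed, if the balls $B(x_k,\rho_k/10)$ form a maximal disjoint family, then the balls $B(x_k,\rho_k/4)$ cover $D$. On $B_k$ we have $\rho\asymp\rho_k$.

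### 2.2 The matrix operator equation

Let $H=L^2(D\times V,\sigma\,dx\,d\mu)$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $H_0$ be its subspace of functions independent of $\omega$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $H\times H$, and $\|\cdot\|_2$ for the unweighted $L^2$ norm.

On $H$, the operator $\hat A=\sigma^{-1}A$ is m-accretive, and $\hat S=\sigma^{-1}S$ is self-adjoint with $0\le\hat S\le\kappa$. Put
$$R=(I+\hat A)^{-1}=(\sigma+A)^{-1}\sigma,\qquad A_1=2R-I,\qquad S_1=(I-\hat S)(I+\hat S)^{-1}.$$
Both $A_1$ and $S_1$ are contractions. The system of [2], with shift $\sigma(x)$, is
$$T_1\mathbf u=\mathbf q,\qquad T_1=\begin{pmatrix}I&-A_1\\-S_1&I\end{pmatrix},\qquad \mathbf q=\begin{pmatrix}q/\sigma\\q/\sigma\end{pmatrix}. \tag{2}$$
Its solutions correspond to those of (1) through
$$\mathbf u=\big((I+\hat S)u,\,(I+\hat A)u\big),\qquad u=Ru_2. \tag{3}$$
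To see this, subtract the two rows of (2) to get $(I+\hat S)^{-1}u_1=Ru_2$.

A product with $T_1$ costs one sweep and one collision solve. For a scattering kernel the collision solve is local in $x$, and for isotropic scattering it is explicit. The following identity is from [2]:
$$2\langle T_1\mathbf u,\mathbf u\rangle=\|T_1\mathbf u\|^2+\big(\|u_1\|^2-\|S_1u_1\|^2\big)+\big(\|u_2\|^2-\|A_1u_2\|^2\big). \tag{4}$$

Let $J:H_0\to H\times H$ be the isometry $J\varphi=(\varphi,\varphi)/\sqrt2$. Decompose $\mathbf u=J\varphi+\mathbf w$ with $\varphi=J^*\mathbf u$, and set
$$\mathcal E(\varphi)=((I-R)\varphi,\varphi)+\int_D\sigma_a\varphi^2,\qquad |||\mathbf u|||^2=\|\mathbf w\|^2+\mathcal E(\varphi).$$
The function $\mathcal E^{1/2}$ is a seminorm, and $\mathcal E(\varphi)\le2\|\varphi\|^2$. Errors in the flux are measured by the transport energy
$$\|u\|_T^2=\iint\big(u\,Tu+\sigma^{-1}|Au|^2\big).$$

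**Proposition 2.1** *For all $\mathbf u,\mathbf u'\in H\times H$,*
$$\langle T_1\mathbf u,\mathbf u\rangle\gtrsim|||\mathbf u|||^2,\qquad |\langle T_1\mathbf u,\mathbf u'\rangle|\lesssim|||\mathbf u|||\;|||\mathbf u'|||,\qquad \|Ru_2\|_T\lesssim|||\mathbf u|||. \tag{5}$$
*If $\mathbf u$ is obtained from $u\in\mathcal D(A)$ by (3), then $|||\mathbf u|||\asymp\|u\|_T$.*

**Proof.** Let $\lambda=\langle T_1\mathbf u,\mathbf u\rangle$. Since $I-S_1^2=4\hat S(I+\hat S)^{-2}$, identity (4) gives $N(u_1)^2\lesssim\lambda$ and $\|(I-S_1)u_1\|^2\lesssim\lambda$. The two components of $T_1\mathbf u$ then give, in turn,
$$\|u_2-u_1\|^2\lesssim\lambda,\qquad\|(I-A_1)u_2\|^2\lesssim\lambda.$$
Hence $\|\mathbf w\|^2\le\|\mathbf u-(Pu_1,Pu_1)\|^2\lesssim\lambda$, and
$$4((I-R)u_2,u_2)=\|(I-A_1)u_2\|^2+\|u_2\|^2-\|A_1u_2\|^2\lesssim\lambda.$$
The seminorms $N$ and $((I-R)\cdot,\cdot)^{1/2}$ are bounded by $\|\cdot\|$, and $\|u_i-\varphi/\sqrt2\|\le\|\mathbf w\|$. Therefore $\mathcal E(\varphi)\lesssim\lambda$, which proves the first inequality.

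Next,
$$\langle T_1J\varphi,J\varphi'\rangle=((I-R)\varphi,\varphi')+(\hat S(I+\hat S)^{-1}\varphi,\varphi').$$
This form is symmetric on $H_0$, because reversing $\omega$ exchanges $R$ and $R^*$. It is nonnegative, and at most $\kappa\mathcal E(\varphi)$ on the diagonal. Since $I-T_1$ and its adjoint are contractions, both $\|T_1J\varphi\|^2$ and $\|T_1^*J\varphi\|^2$ are at most $2\langle T_1J\varphi,J\varphi\rangle$. Expanding $\langle T_1(J\varphi+\mathbf w),J\varphi'+\mathbf w'\rangle$ and applying the Cauchy–Schwarz inequality gives the second inequality.

For $u=Ru_2$ we have
$$2\hat Au=(I-A_1)u_2,\qquad 4(\hat Au,u)=\|u_2\|^2-\|A_1u_2\|^2.$$
Also $\|u-u_1\|^2\lesssim\lambda$, so $N(u)^2\lesssim\lambda$. Thus $\|u\|_T^2\lesssim\lambda$, and the third inequality follows.

Finally, under (3), let $f=(\hat S+\hat A)u$. Then $\lambda=2(f,u)+\|f\|^2\lesssim\|u\|_T^2$. ∎

### 2.3 The energy of isotropic functions

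Let $W$ be the space of $z\in H^1_{\rm loc}(D)$ such that
$$\|z\|_W^2=\int_D\sigma^{-1}\big(|\nabla z|^2+\rho^{-2}z^2\big)<\infty.$$
Multiplying by $\min\{1,(n\rho-1)_+\}$, cutting off at infinity and mollifying shows that $C_c^\infty(D)$ is dense in $W$. In particular $W\subset H_0^1(D)$.

**Proposition 2.2** *For all $\varphi\in H_0$,*
$$\mathcal E(\varphi)\asymp\inf_{z\in W}\big(\|\varphi-z\|^2+\|z\|_W^2\big). \tag{6}$$

**Proof.** For $z\in W$ we have $\hat A^*z=-\hat Az$ and $(\hat Az,z)=0$. Hence
$$((I-R)z,z)=(\hat Az,R^*z-z)=(\hat Az,R^*\hat Az)\le\int_D\sigma^{-1}|\nabla z|^2.$$
With (a4) this gives $\mathcal E(z)\lesssim\|z\|_W^2$, and so the upper bound on $\mathcal E(\varphi)$.

For the converse, extend $\varphi$ by zero. For fixed $\omega$, let $\psi$ solve $\omega\cdot\nabla\psi+\sigma\psi=\sigma\varphi$ in $\mathbb R^d$, and put $h=\varphi-\psi$. On pairs $(x,y)$ with $y=x-t\omega$ and $t>0$, consider the measure
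$$d\pi=\sigma(x)\sigma(y)\exp\Big(-\int_0^t\sigma(x-s\omega)\,ds\Big)\,dx\,dt.$$
Both of its marginals equal $\sigma\,dx$. Consequently
$$\begin{aligned}2\int_D\sigma\varphi\,(\varphi-R\varphi)\,dx&=\int\big(\varphi(x)^2+\varphi(y)^2-2\cdot1_{\{[x,y]\subset D\}}\varphi(x)\varphi(y)\big)\,d\pi\\&\ge\tfrac12\int(\varphi(x)-\varphi(y))^2\,d\pi=\int\sigma\varphi h=\int\sigma h^2.\end{aligned}$$
The last step uses $\int\sigma h\psi=\int\psi\,\omega\cdot\nabla\psi=0$. Thus $\iint\sigma h^2\le2\mathcal E(\varphi)$.

Multiply the identity $\omega\cdot\nabla\varphi=\sigma h+\omega\cdot\nabla h$ by $M^{-1}\omega$ and average. This gives
$$\nabla\varphi=F+\operatorname{div}\Theta,\qquad F=\sigma\int M^{-1}\omega\,h\,d\mu,\qquad\Theta=\int M^{-1}\omega\omega^t\,h\,d\mu.$$
Define $r$ by $\hat r=\xi^t\hat\Theta\xi/|\xi|^2$, and put $z_0=\varphi-r$. Then $\widehat{\nabla z_0}=\xi(\xi\cdot\hat F)/|\xi|^2$, and (F1) yields
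$$\int_{\mathbb R^d}\big(\sigma r^2+\sigma^{-1}|\nabla z_0|^2\big)\lesssim\mathcal E(\varphi). \tag{7}$$

It remains to move $z_0$ into $W$. Write $f_{[k]}$ for the mean of $f$ over $E(x_k)$, and define on $D$
$$z=z_0+\sum_k\chi_k^2\,r_{[k]}=\sum_k\chi_k^2\big(z_0-(z_0)_{[k]}+\varphi_{[k]}\big).$$
For almost every $x\in B_k$, assumption (a4) and the potential estimate [6, Lemma 7.16] give
$$|z_0(x)-(z_0)_{[k]}|\lesssim\int_{B(x_k,2\rho_k)}\frac{|\nabla z_0(y)|}{|x-y|^{d-1}}\,dy\lesssim\rho_k\,\mathcal M(\nabla z_0)(x).$$
Since $\varphi=0$ outside $D$, the definition of $E(x_k)$ gives $|\varphi_{[k]}|\lesssim\rho_k\,\mathcal M(\sqrt{\sigma\sigma_a}\,\varphi)(x)$. Also $|r_{[k]}|\lesssim\mathcal Mr(x)$. Therefore
$$|\nabla z|+|z|/\rho\lesssim\mathcal M(\nabla z_0)+\mathcal M(\sqrt{\sigma\sigma_a}\,\varphi),\qquad|\varphi-z|\lesssim\mathcal Mr.$$
By (F1) and (7), $\|\varphi-z\|^2+\|z\|_W^2\lesssim\mathcal E(\varphi)$. ∎

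## 3 Minimal Residual Iteration Method

### 3.1 The three-sweep algorithm

Call a function $\ell\ge0$ on $\mathbb R^d$ *admissible* if it is bounded, has Lipschitz constant at most $1/4$, and satisfies $D=\{\ell>0\}$. The sweep $(\alpha+A)^{-1}$ through the absorber $\alpha=1/\ell$ acts in the direction $\omega$ by
$$G_\omega f(x)=\int_0^\infty\exp\Big(-\int_0^t\alpha(x-s\omega)\,ds\Big)f(x-t\omega)\,dt.$$
The exponential vanishes once the ray reaches $\partial D$. The operator $G_\omega$ is bounded on $L^2(D)$, with adjoint $G_{-\omega}$.

For $g=(g_0,g')\in L^2(D,\sigma^{-1}dx)^{1+d}$, define
$$Xg=\int G_\omega(g_0+\omega\cdot g')\,d\mu(\omega)\in H_0.$$
Unless stated otherwise we take
$$\ell=\rho/4,\qquad\alpha=4/\rho.$$
Integration by parts along rays gives, for $z\in C_c^\infty(D)$ and then for $z\in W$ by density,
$$G_\omega(\alpha z+\omega\cdot\nabla z)=z,\qquad\text{hence}\qquad X(\alpha z,\nabla z)=z. \tag{8}$$
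The same holds when $\alpha$ is multiplied by a constant greater than one.

The product $XX^*f$ takes two sweeps:
$$\psi=(\alpha+A)^{-1}(\sigma f),\qquad XX^*f=P(\alpha+A)^{-1}\big[\sigma\big(P\psi-\omega\cdot P(\omega\psi)\big)\big]. \tag{9}$$
Only the scalar flux and the current of the first sweep are passed to the second.

For a bounded operator $Y$ from a Hilbert space $\mathcal G$ into $H_0$, put
$$\mathbf B=I+JYY^*J^*,\qquad\langle\mathbf r,\mathbf r'\rangle_{\mathbf B}=\langle\mathbf B\mathbf r,\mathbf r'\rangle.$$
The algorithm of [2], applied to $T_1\mathbf B$ in this inner product, reads as follows.

> Set $\mathbf u=0$, $\ \mathbf r=\mathbf q$, $\ \mathbf z=\mathbf p=\mathbf B\mathbf r$, $\ \mathbf x=T_1\mathbf p$.
>
> While $\mathbf r\neq0$:
>
> 1. $\mathbf y=\mathbf B\mathbf x$, $\quad s=\langle\mathbf r,\mathbf y\rangle/\langle\mathbf x,\mathbf y\rangle$;
> 2. $\mathbf u\leftarrow\mathbf u+s\mathbf p$, $\quad\mathbf r\leftarrow\mathbf r-s\mathbf x$, $\quad\mathbf z\leftarrow\mathbf z-s\mathbf y$;
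> 3. $\mathbf v=T_1\mathbf z$, $\quad t=-\langle\mathbf v,\mathbf y\rangle/\langle\mathbf x,\mathbf y\rangle$;
> 4. $\mathbf p\leftarrow\mathbf z+t\mathbf p$, $\quad\mathbf x\leftarrow\mathbf v+t\mathbf x$.

Let $\mathbf u^{(n)}$ and $\mathbf r^{(n)}$ be the values after $n$ steps. The approximate flux is $u^{(n)}=Ru_2^{(n)}$. Each step uses one product with $T_1$ and one with $\mathbf B$. With $Y=X$, this is three sweeps.

### 3.2 Convergence results

**Proposition 3.1** *Suppose that*

*(i) $\mathcal E(Yg)\lesssim\|g\|_{\mathcal G}^2$ for all $g\in\mathcal G$;*

*(ii) every $z\in W$ equals $Yg$ for some $g$ with $\|g\|_{\mathcal G}\lesssim\|z\|_W$.*

*Then (1) has a unique solution $u^*$ for each $q$. There are $\theta<1$ and $C$, depending only on $d$ and $\kappa$, such that*
$$\|\mathbf r^{(n+1)}\|_{\mathbf B}\le\theta\,\|\mathbf r^{(n)}\|_{\mathbf B},\qquad\|u^{(n)}-u^*\|_T\le C\theta^n\|u^*\|_T. \tag{10}$$

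**Proof.** We have
$$((I+YY^*)^{-1}\varphi,\varphi)=\min_g\big(\|\varphi-Yg\|^2+\|g\|_{\mathcal G}^2\big).$$
This is $\gtrsim\mathcal E(\varphi)$ by (i), and $\lesssim\mathcal E(\varphi)$ by (ii) and (6). Hence $\langle\mathbf B^{-1}\mathbf u,\mathbf u\rangle\asymp|||\mathbf u|||^2$. By (5) and the Lax–Milgram lemma, $T_1$ is invertible and $\|T_1\mathbf u\|_{\mathbf B}\asymp|||\mathbf u|||$.

At the start of each step, $\mathbf z=\mathbf B\mathbf r$, so $|||\mathbf z|||\asymp\|\mathbf r\|_{\mathbf B}$. In the first step $\mathbf x=T_1\mathbf z$. In later steps, $\mathbf x$ is $T_1\mathbf z$ minus its $\mathbf B$-orthogonal projection on the preceding $\mathbf x$, to which $\mathbf r$ is $\mathbf B$-orthogonal. In both cases
$$\langle\mathbf r,\mathbf x\rangle_{\mathbf B}=\langle\mathbf z,T_1\mathbf z\rangle\gtrsim\|\mathbf r\|_{\mathbf B}^2,\qquad\|\mathbf x\|_{\mathbf B}\le\|T_1\mathbf z\|_{\mathbf B}\lesssim\|\mathbf r\|_{\mathbf B}.$$
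The step lowers $\|\mathbf r\|_{\mathbf B}^2$ by $\langle\mathbf r,\mathbf x\rangle_{\mathbf B}^2/\|\mathbf x\|_{\mathbf B}^2$, which proves the first estimate. It follows that $|||\mathbf u^{(n)}-\mathbf u^*|||\lesssim\theta^n|||\mathbf u^*|||$, and Proposition 2.1 gives the second. ∎

We say that a measure has *continuous directions* if it is rotation invariant and the integral of $|\omega|^{-1}$ is at most $\kappa$. Examples are the uniform measures on the sphere and on the ball, and the projection of the sphere $\mathbb S^2$ onto the disc.

**Proposition 3.2** *If $\mu$ has continuous directions, then for every admissible $\ell$,*
$$\int_D\sigma^{-1}\big(|\nabla Xg|^2+\ell^{-2}|Xg|^2\big)\lesssim\int_D\sigma^{-1}|g|^2. \tag{11}$$

**Proof.** Write $\omega=s\omega_0$ with $|\omega_0|=1$. The sweep in the direction $\omega$ with length $\ell$ is $s^{-1}$ times the sweep in the direction $\omega_0$ with length $s\ell$. The function $s\ell$ is admissible, and $1/\ell\le1/(s\ell)$. By Minkowski's inequality it is enough to treat the uniform measure on the unit sphere.

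In that case $Xg$ is a sum of $d+1$ terms of the form
$$Ff(x)=\int_Dk(x-y)\,a(x,y)f(y)\,dy,\qquad a=e^{-\tau}.$$
Here $k(x)$ is a constant multiple of $|x|^{1-d}$ or of $x_i|x|^{-d}$, and $\tau(x,y)$ is the integral of $\alpha$ over the segment $[x,y]$. By density we may take $f\in C_c^\infty(D)$.

Put $b=|x-y|/\ell(x)$. The Lipschitz bound on $\ell$ gives $\tau\ge4\log(1+b/4)$, and $\tau\le4b/3$ when $b\le1$. Along a segment in $D$, the derivative of $\log\alpha$ with respect to optical length is at most $1/4$ in modulus. So $\alpha\le\alpha(x)e^{t/4}$ at optical distance $t$ from $x$. Since $\alpha$ has local Lipschitz constant at most $\alpha^2/4$,
$$|\nabla_x\tau|\le\frac{\tau}{|x-y|}+\frac14\int_{[x,y]}\alpha^2\le2\alpha(x)e^{\tau/4}.$$
The bound on $\alpha$ also shows that $a\to0$ as the segment approaches $D^c$. Hence $a(\cdot,y)$ is locally Lipschitz in $D$, and
$$a\le(1+b/4)^{-4},\qquad|\nabla_xa|\le2\alpha(x)(1+b/4)^{-3},\qquad1-a\le\tfrac43b\ \text{ for }b\le1. \tag{12}$$

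The distributional derivative of $k$ is $c_j\delta_0+\mathrm{p.v.}\,\partial_jk$. The kernel $\partial_jk$ is homogeneous of degree $-d$ and has mean zero on spheres. Cut $k$ off near the origin and pass to the limit, using $a(x,y)f(y)-f(x)=O(|x-y|)$ locally uniformly. This gives
$$\partial_jFf(x)=c_jf(x)+\mathrm{p.v.}\!\int_{b<1}\partial_jk(x-y)f(y)\,dy+\int\big[(a-1_{\{b<1\}})\,\partial_jk+k\,\partial_{x_j}a\big]f(y)\,dy.$$
By (12), the kernel in brackets and the kernel $\alpha(x)ka$ of $\alpha F$ are both bounded by
$$C\,\ell(x)^{-d}\,b^{1-d}(1+b)^{-3}.$$
This is a decreasing function of $|x-y|$ whose integral in $y$ is $\lesssim1$. These two terms are therefore $\lesssim\mathcal Mf(x)$. The principal value is at most twice the maximal truncated singular integral of $f$ with kernel $\partial_jk$. Now (11) follows from (F1). ∎

**Theorem 3.3** *Assume (a1)–(a4), and let $\mu$ have continuous directions. The algorithm with $Y=X$ and $\alpha=4/\rho$ uses three sweeps per step and satisfies (10), with $\theta<1$ and $C$ depending only on $d$ and $\kappa$. In particular, $O(\log(2/\epsilon))$ sweeps give relative error $\epsilon\in(0,1)$ in the norm $\|\cdot\|_T$, whatever the optical thickness and the scattering ratio.*

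**Proof.** By (6) and (11), $\mathcal E(Xg)\lesssim\|Xg\|_W^2\lesssim\|g\|_{\mathcal G}^2$. This is condition (i) of Proposition 3.1. Condition (ii) is (8). ∎

In the test problem of [2], $D$ is the unit square, $\mu$ is uniform on the disc, $\sigma$ is constant and $S=\sigma(I-cP)$. All assumptions hold with $\kappa=8$, and the shift is
$$\alpha(x)=4\max\big\{1/\operatorname{dist}(x,\partial D),\ \sigma\sqrt{1-c}\big\}.$$
So one absolute constant $\theta<1$ serves for all $\sigma>0$ and all $c\in[0,1]$.

## 4 Discrete Ordinates

### 4.1 The algorithm with several shifts

An average over finitely many directions does not gain a derivative, so Proposition 3.2 does not apply. A fine quadrature does reproduce the gain over a wide band of frequencies, and we use one shift for each band.

In this section $\sigma$ is constant. A total cross section of bounded contrast is covered by taking $\sigma$ equal to its supremum and enlarging $\kappa$. We set
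$$\nu=\sigma\sup\rho.$$
For pure scattering, with $\rho=\operatorname{dist}(\cdot,D^c)$, this is the optical inradius of $D$.

We say that $\mu$ has *resolution* $\delta\in(0,1)$ if there is a probability measure $\mu^\sharp$ on $V$ with continuous directions such that
$$\Big|\int f\,d\mu-\int f\,d\mu^\sharp\Big|\le\delta\operatorname{Lip}(f)\qquad\text{for all Lipschitz }f.$$
A quasi-uniform quadrature with $L$ nodes on the sphere, weighted by the areas of its cells, has resolution $\delta=O(L^{-1/(d-1)})$.

Put $\Lambda=\delta^{-1/5}$, and let $m\ge0$ be the least integer with $\Lambda^{m+1}\ge\nu$. For $0\le j\le m$ let $\alpha_j=4\Lambda^j/\rho$. Let $X_j$ and $X_j^\sharp$ be the operators $X$ formed with the shift $\alpha_j$ and with the measures $\mu$ and $\mu^\sharp$ respectively. Define $K_jf=X_j(\alpha_jf,0)$ and
$$Y(g_0,\dots,g_m)=\sum_{j=0}^mK_m\cdots K_{j+1}X_jg_j,\qquad\|g\|_{\mathcal G}^2=\sigma^{-1}\sum_j\|g_j\|_2^2, \tag{13}$$
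where each $g_j$ now lies in $L^2(D)^{1+d}$.

The value $Yg=f_m$ is computed from $f_{-1}=0$ by
$$f_j=X_j\big(g_j+(\alpha_jf_{j-1},0)\big).$$
The transposed recursion computes $Y^*$. Each takes $m+1$ sweeps, so a step of the algorithm takes $2m+3$.

### 4.2 Convergence results

Keep $\ell=\rho/4$ and write
$$(f,h)_0=\int_D\ell^{-2}fh,\qquad|f|_0^2=(f,f)_0,\qquad\partial f=\ell\,\nabla f.$$
Then $\sigma\|f\|_W^2\asymp|f|_0^2+|\partial f|_0^2$.

Let $\Gamma f=\Gamma_{j,\omega}f$ be the sweep with shift $\alpha_j$, direction $\omega$ and source $\alpha_jf$. It satisfies
$$\Gamma f+\Lambda^{-j}\omega\cdot\partial\Gamma f=f,\qquad K_j=\int\Gamma_{j,\omega}\,d\mu.$$
These operators act componentwise on vector fields. Put
$$\Delta_j(f)^2=\int|f-\Gamma_{j,\omega}f|_0^2\,d\mu,$$
so that $|f-K_jf|_0\le\Delta_j(f)$.

**Proposition 4.1** *Let $z\in W$, and let the function $f$ and the vector field $F$ have finite norm $|\cdot|_0$. Then*
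$$|\Gamma f|_0\le(1+\Lambda^{-j})|f|_0,\qquad|\partial\Gamma z-\Gamma\partial z|_0\lesssim\Lambda^{-j}|\partial z|_0, \tag{14}$$
$$|K_jf|_0^2+\Delta_j(f)^2\le(1+\Lambda^{-j})|f|_0^2, \tag{15}$$
$$\Lambda^j|z-K_jz|_0\le\Delta_j(\partial z), \tag{16}$$
$$|(F,\partial z)_0|\lesssim\Delta_j(F)\big(|\partial z|_0+\Lambda^j|z|_0\big)+|F|_0|z|_0. \tag{17}$$

**Proof.** Let $\Phi^s$ be the flow of the field $-\Lambda^{-j}\ell\omega$, whose Lipschitz constant is at most $\varepsilon=\Lambda^{-j}/4$. Then
$$\Gamma f=\int_0^\infty e^{-s}f\circ\Phi^s\,ds.$$
On each line the flow is a translation in optical length, so it preserves $D$ and the measure $dx/\ell$. By Gronwall's lemma,
$$e^{-\varepsilon s}\le\frac{\ell\circ\Phi^s}{\ell}\le e^{\varepsilon s},\qquad|\nabla\Phi^s-I|\le e^{\varepsilon s}-1.$$
It follows that $|f\circ\Phi^s|_0\le e^{\varepsilon s/2}|f|_0$. The chain rule gives, almost everywhere,
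$$|\partial(z\circ\Phi^s)-(\partial z)\circ\Phi^s|\le(e^{2\varepsilon s}-1)\,|(\partial z)\circ\Phi^s|.$$
Since $5\varepsilon/2\le5/8$, integration against $e^{-s}$ proves (14).

Integration by parts along lines gives
$$|(\omega\cdot\partial f,h)_0+(f,\omega\cdot\partial h)_0|=|((\omega\cdot\nabla\ell)f,h)_0|\le\tfrac14|f|_0|h|_0 \tag{18}$$
whenever $f$, $h$, $\omega\cdot\partial f$ and $\omega\cdot\partial h$ have finite norms. There are no boundary terms, because each chord of $D$ has infinite optical length at both ends.

Expand $|f|_0^2=|\Gamma f+(f-\Gamma f)|_0^2$. By (18), the cross term $2\Lambda^{-j}(\Gamma f,\omega\cdot\partial\Gamma f)_0$ is at most $\Lambda^{-j}|f|_0^2$ in modulus. Averaging and Jensen's inequality give (15).

By (8), $\Lambda^j(z-\Gamma z)=\omega\cdot\Gamma\partial z$. Since $\int\omega\,d\mu=0$,
$$\Lambda^j(z-K_jz)=\int\omega\cdot(\Gamma-I)\partial z\,d\mu,$$
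which gives (16).

Finally, $(F,\partial z)_0=\sum_i\int(M^{-1}\omega)_i\,(F_i,\omega\cdot\partial z)_0\,d\mu$. Applying (18) to $\Gamma F_i$ and $z$,
$$(F_i,\omega\cdot\partial z)_0=(F_i-\Gamma F_i,\ \omega\cdot\partial z-\Lambda^jz)_0+O(|F|_0|z|_0).$$
This proves (17). ∎

**Proposition 4.2** *If $\mu$ has resolution $\delta$, then*
$$\Lambda^j|(X_j-X_j^\sharp)g|_0\lesssim\delta^{1/4}\|g\|_2. \tag{19}$$

**Proof.** The argument uses only that $\rho$ is bounded and 1-Lipschitz with $D=\{\rho>0\}$. Replacing $\rho$ by $\Lambda^{-j}\rho$, we may assume $j=0$, and we write $\Gamma_\omega$ for $\Gamma_{0,\omega}$.

Let $[f,h]=\int fh\,dx/\ell$, and let $p(\omega)$ be $1$ or $\omega_i$. For $|f|_0=\|h\|_2=1$ we must bound
$$\mathcal I(f)=\int p(\omega)\,[\Gamma_\omega f,h]\,d(\mu-\mu^\sharp).$$
Put $t=\delta^{-1/2}$, and let $\Pi_k$ be the Fourier projection on $|\xi|\le t/\rho_k$. Split $f=f'+f''$, where
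$$f'=\sum_k\chi_k\Pi_k(\chi_kf),\qquad f''=\sum_k\chi_k(I-\Pi_k)(\chi_kf).$$

By (F2), $|f'|_0\lesssim1$ and $|\partial f'|_0\lesssim t$. By (8),
$$\Gamma_\omega f'-\Gamma_{\omega'}f'=\Gamma_\omega\big((\omega'-\omega)\cdot\partial\Gamma_{\omega'}f'\big).$$
With (14), this shows that the integrand of $\mathcal I(f')$ has Lipschitz constant $\lesssim t$. Hence $|\mathcal I(f')|\lesssim t\delta=\delta^{1/2}$.

For $f''$, put $\psi_\omega=\Gamma_{-\omega}h$ and $\zeta_{k,\omega}=\chi_k\psi_\omega/\ell$. The operators $\Gamma_\omega$ and $\Gamma_{-\omega}$ are adjoint for $[\cdot,\cdot]$. So $\|\psi_\omega\|_2\le2$, and
$$[\Gamma_\omega f'',h]=\sum_k\int\chi_kf\;(I-\Pi_k)\zeta_{k,\omega}\,dx.$$
Since $\ell\,\omega\cdot\nabla\psi_\omega=\psi_\omega-h$, we have, uniformly in $\omega$,
$$\sum_k\rho_k^2\big(\|\zeta_{k,\omega}\|_2^2+\rho_k^2\|\omega\cdot\nabla\zeta_{k,\omega}\|_2^2\big)\lesssim1. \tag{20}$$
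For $|\xi|\ge t/\rho_k$ and $\mu'\in\{\mu,\mu^\sharp\}$,
$$\Big|\int p\,\hat\zeta_{k,\omega}\,d\mu'\Big|^2\le\int\frac{d\mu'}{1+t^2(\omega\cdot\xi/|\xi|)^2}\ \int\big(1+\rho_k^2(\omega\cdot\xi)^2\big)|\hat\zeta_{k,\omega}|^2\,d\mu'.$$
For $\mu^\sharp$ the first factor is $\lesssim t^{-1}\int|\omega|^{-1}d\mu^\sharp\lesssim t^{-1}$. For $\mu$ it is larger by at most $t\delta=t^{-1}$. Plancherel's theorem, (20) and the bound $\sum_k\rho_k^{-2}\|\chi_kf\|_2^2\lesssim1$ now give $|\mathcal I(f'')|\lesssim t^{-1/2}=\delta^{1/4}$. ∎

**Theorem 4.3** *Assume (a1)–(a4) with $\sigma$ constant. There is $\delta_0=\delta_0(d,\kappa)>0$ with the following property. If $\mu$ has resolution $\delta\le\delta_0$, then the algorithm with $Y$ given by (13) satisfies (10), with $\theta<1$ and $C$ depending only on $d$ and $\kappa$. A step uses at most*
$$3+10\,\frac{\log_+\nu}{\log(1/\delta)}$$
*sweeps, and exactly three if $\delta\le\nu^{-5}$.*

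**Proof.** The count follows from the definition of $m$. Choose $\delta_0$ so small that $\Lambda\ge2$ and that (19) gives
$$\Lambda^{j+1}|(X_j-X_j^\sharp)g|_0\le\tfrac12\|g\|_2. \tag{21}$$
Then $\prod_j(1+C\Lambda^{-j})\lesssim1$. We verify the two conditions of Proposition 3.1.

*Condition (i).* Starting from $s_{-1}=w_{-1}=0$, define
$$h_j=g_j+(\alpha_js_{j-1},0),\quad s_j=(X_j-X_j^\sharp)h_j,\quad y_j=X_j^\sharp h_j,\quad w_j=K_jw_{j-1}+y_j.$$
Then $w_j+s_j=K_j(w_{j-1}+s_{j-1})+X_jg_j$, so $Yg=w_m+s_m$.

By (21), $\|h_j\|_2\le\|g_j\|_2+\frac12\|h_{j-1}\|_2$. Hence $\sum\|h_j\|_2^2\le4\sum\|g_j\|_2^2$. Since $\Lambda^{m+1}\ge\nu$, estimate (21) also gives $\|s_m\|_2\le\sigma^{-1}\|h_m\|_2$. Thus $\|s_m\|\lesssim\|g\|_{\mathcal G}$.

Proposition 3.2 gives
$$|\partial y_j|_0+\Lambda^j|y_j|_0\lesssim\|h_j\|_2.$$
With (14), this implies $|w_m|_0\lesssim\sum_j\Lambda^{-j}\|h_j\|_2$.

For the gradient put $F=\partial w_{j-1}$. By (15) and (17),
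$$\begin{aligned}|K_jF+\partial y_j|_0^2&=|K_jF|_0^2+2(K_jF-F,\partial y_j)_0+2(F,\partial y_j)_0+|\partial y_j|_0^2\\&\le(1+\Lambda^{-j})|F|_0^2-\Delta_j(F)^2+C\big(\Delta_j(F)+\Lambda^{-j}|F|_0+\|h_j\|_2\big)\|h_j\|_2\\&\le(1+C\Lambda^{-j})|F|_0^2+C\|h_j\|_2^2.\end{aligned}$$
By (14), $\partial w_j$ differs from $K_jF+\partial y_j$ by at most $C\Lambda^{-j}|F|_0$ in norm. Hence
$$|\partial w_j|_0^2\le(1+C\Lambda^{-j})|\partial w_{j-1}|_0^2+C\|h_j\|_2^2.$$
Iterating gives $|\partial w_m|_0^2\lesssim\sum_j\|h_j\|_2^2$. Thus $\|w_m\|_W\lesssim\|g\|_{\mathcal G}$, and (i) follows from (6).

*Condition (ii).* Given $z\in W$, put $z_m=z$ and $z_{j-1}=K_jz_j$. Set
$$r_0=z_0,\qquad r_j=z_j-K_jz_{j-1}=(I+K_j)(I-K_j)z_j\quad(j\ge1),$$
and $g_j=(\alpha_jr_j,\nabla r_j)$. By (8), $X_jg_j=r_j$. So the recursion for $Y$ produces $z_0,\dots,z_m$, and $Yg=z$.

For $j\ge1$, (14) and (16) give
$$\|g_j\|_2\le\Lambda^j|r_j|_0+|\partial r_j|_0\lesssim\Delta_j(\partial z_j)+\Lambda^{-j}|\partial z_j|_0.$$
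By (14) and (15),
$$|\partial z_{j-1}|_0^2+\Delta_j(\partial z_j)^2\le(1+C\Lambda^{-j})|\partial z_j|_0^2.$$
This gives first $|\partial z_j|_0\lesssim|\partial z|_0$ and then, by telescoping, $\sum_{j\ge1}\Delta_j(\partial z_j)^2\lesssim|\partial z|_0^2$. Also $\|g_0\|_2\lesssim|z|_0+|\partial z|_0$. Hence $\|g\|_{\mathcal G}\lesssim\|z\|_W$. ∎

### 4.3 A lower bound

Consider the infinite homogeneous medium
$$D=\mathbb R^d,\qquad S=\sigma(I-P)+\sigma^{-1}P,\qquad\sigma\ge2. \tag{22}$$
It satisfies (a2)–(a4) with $\rho=1$, so $\nu=\sigma$. Let $\mu$ satisfy (a1) and have $L$ nodes $\omega_l$, with $1/L\le|\omega_l|\le1$.

An *$n$-sweep method* is specified by constant shifts $a_1,\dots,a_n>0$ and an integer $N_0$. Starting from $q$, it may use:

* each sweep $(a_k+A)^{-1}$ once;
* at most $N_0$ products with $A$;
* any number of sums, and of products with real $L\times L$ matrices acting on the direction index.

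The matrices are independent of $x$, but they may depend on $q$ in any way. In the medium (22), any fixed number of steps of the algorithm of Theorem 4.3 is a method of this kind.

We use the following consequence of the Bernstein inequality of Borwein and Erdélyi [3]. If a complex rational function $f$ is bounded on $\mathbb R$ and has poles $\lambda_i$, counted with multiplicity, then
$$|f'(0)|\le2\sup_{\mathbb R}|f|\,\sum_i\frac{|\operatorname{Im}\lambda_i|}{|\lambda_i|^2}. \tag{23}$$

**Theorem 4.4** *There are $\epsilon_0,c_0,\sigma_0>0$, depending only on $d$ and $\kappa$, with the following property. In the medium (22), let $\sigma\ge\sigma_0$ and let $\mu$ be as above. Suppose that an $n$-sweep method returns $u$ with $\|u-u^*\|_T\le\epsilon_0\|u^*\|_T$ for every isotropic source $q\in L^2$ with compactly supported Fourier transform. Then*
$$n\ge c_0\,\frac{\log\sigma}{\log L}.$$

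**Proof.** Put
$$b(\xi)=1-(1-\sigma^{-2})\int\frac{\sigma^2\,d\mu}{\sigma^2+(\omega\cdot\xi)^2}.$$
By (a1) and Plancherel's theorem,
$$b(\xi)\asymp\frac{1+|\xi|^2}{\sigma^2+|\xi|^2},\qquad\mathcal E(\varphi)\asymp\sigma\int b\,|\hat\varphi|^2. \tag{24}$$

*Step 1: reduction to rational approximation.* Let $s=P(I+\hat A)u$ and $s^*=P(I+\hat A)u^*$. Equation (1) gives $\sigma\hat s^*=\hat q/b$. The method gives $\sigma\hat s=r\hat q$, where $r(-\xi)=\overline{r(\xi)}$ and $r$ lies in the finite dimensional space
$$\mathcal R=\Big\{\,p(\xi)\Big/\prod_{k,l}(a_k+i\omega_l\cdot\xi)\ :\ \deg p\le nL+N_0+1\Big\}.$$
By Proposition 2.1, $\mathcal E(s-s^*)\lesssim\|u-u^*\|_T^2$. Moreover,
$$|||\mathbf u^*|||^2\lesssim\langle\mathbf q,\mathbf u^*\rangle=\sqrt2\int q\,J^*\mathbf u^*\,dx.$$
With (24) and the Cauchy–Schwarz inequality, this gives $\|u^*\|_T^2\lesssim\int|\hat q|^2/(\sigma b)$. Hence, for $\epsilon_0$ small enough,
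$$\int|1-br|^2\,\frac{|\hat q|^2}{b}\le\frac14\int\frac{|\hat q|^2}{b}. \tag{25}$$

*Step 2: removing the dependence on $q$.* Let $B$ be a ball centred at the origin. Suppose that the distance from $1$ to $b\mathcal R$ in $L^\infty(B)$ exceeds $1/2$. By duality there is $h\in L^1(B)$, of norm one, that annihilates $b\mathcal R$ and satisfies $|\int h|>1/2$. Choose the real source with
$$\hat q(\xi)=\Big(\tfrac12\,b(\xi)\big(|h(\xi)|+|h(-\xi)|\big)\Big)^{1/2}.$$
Since $|1-br|$ is even, the left side of (25) equals
$$\int|1-br|^2|h|\ge\Big|\int(1-br)h\Big|^2>\frac14.$$
The right side equals $1/4$, a contradiction.

So the sets $\{r\in\mathcal R:|1-br|\le1/2\text{ on }B\}$ are nonempty. They are compact and nested, so there is a single $r\in\mathcal R$ with
$$|1-br|\le\tfrac12\quad\text{on }\mathbb R^d. \tag{26}$$

*Step 3: counting scales.* A union bound on the sphere provides a unit vector $v$ with $|\omega_l\cdot v|\gtrsim|\omega_l|/L\ge L^{-2}$ for all $l$. Write $v=(v_++v_-)/\sqrt2$ with $v_\pm$ orthonormal.

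For $1\le t\le\sigma$, the lines $tv+\mathbb Rv_\pm$ lie at distance $t/\sqrt2$ from the origin. By (24) and (26), $|r|\lesssim\sigma^2/t^2$ on them. The poles of $\lambda\mapsto r(tv+\lambda v_\pm)$ are among the points
$$\frac{ia_k-t\,\omega_l\cdot v}{\omega_l\cdot v_\pm},\qquad\omega_l\cdot v_\pm\ne0.$$
Applying (23) on both lines gives
$$\Big|\frac{d}{dt}r(tv)\Big|\lesssim\frac{\sigma^2}{t^2}\sum_{k,l}\frac{a_k}{a_k^2+t^2(\omega_l\cdot v)^2}\lesssim\frac{\sigma^2}{t^3}\,L^5\sum_k\min\Big\{\frac t{a_k},\frac{a_k}t\Big\}. \tag{27}$$

By (24) there is $\beta\ge2$, depending only on $\kappa$, such that $b(\beta tv)\ge6\,b(tv)$ for $1\le t\le\sigma/\beta$. For such $t$, (26) gives
$$|r(tv)|-|r(\beta tv)|\ge\frac1{4b(tv)}\gtrsim\frac{\sigma^2}{t^2}.$$
Integrating (27) over $[t,\beta t]$, and truncating each term at one, we obtain
$$1\le\sum_{k=1}^n\min\Big\{1,\ CL^5\frac t{a_k},\ CL^5\frac{a_k}t\Big\}.$$
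Sum this over $t=\beta^i$ with $0\le i<\lfloor\log_\beta\sigma\rfloor$. Each $k$ contributes $\lesssim\log L$. Hence $\lfloor\log_\beta\sigma\rfloor\lesssim n\log L$, and the theorem holds with $\sigma_0=\beta$. ∎

Take the medium (22) with $\sigma\ge\sigma_0$, and a sufficiently fine quasi-uniform quadrature on the sphere. Theorems 4.3 and 4.4 show that the least $n$ for which an $n$-sweep method reaches the accuracy $\epsilon_0$ has the exact order $1+\log\nu/\log L$.

## 5 Conclusion

Under (a1)–(a4), sweeps and collision solves suffice to solve the thick transport problem at a uniform rate. With continuous directions, two sweeps through the absorber $4/\rho$ take the place of the diffusion solve and of its boundary condition. With $L$ quasi-uniform ordinates, $L$ large, and bounded contrast, the cost is $O(1+\log_+\nu/\log L)$ sweeps per digit. This order is optimal in the setting of Theorem 4.4.

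The constants have not been computed, and we do not claim that $\theta$ is as small as the factor $0.2247$ of diffusion synthetic acceleration. Voids are excluded. Large jumps of $\sigma$ across an interface and strongly forward-peaked scattering make $\kappa$ large. Spatial discretization and numerical tests are not treated here.
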